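\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Approximation Limits of Mean Robustness Margins for Symbolic Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the specification-aware robustness margins of Ait Si, Girard and Saoud can be enlarged. Given a symbolic controller for a system with states in the unit cube of $\R^n$, let $M^*$ be the largest mean of a state-dependent margin that the symbolic model can certify. We first give a polynomial-time algorithm that certifies a mean of at least $(M^*)^{n+1}/(11(n+1)J)$ when the reachable sets used by the model are translates of $J$ sets. A linear plant on a uniform grid has $J=1$. The algorithm covers reachability, persistence, recurrence and all Streett specifications. We then prove that, in every fixed dimension, the exponent $n+1$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$. For reachability this holds for one fixed linear plant, with only the grid and the target as input, and it applies to every method that is sound for the concrete system. For persistence and recurrence it holds when that plant is reset on the target. Finally, a scalar reachability example shows that the mean of the margin obtained from the fixed-point iterates can tend to zero while $M^*$ stays bounded below.
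\end{abstract}

\section{Introduction}
Symbolic control replaces a continuous plant by a finite model, solves a game on this model, and transfers the winning strategy to the plant \cite{Tabuada,Reissig}. The resulting guarantee covers the disturbances included in the model. Since no model is exact, one also wants to know how much additional perturbation the controller withstands, and in which parts of the state space.

Several approaches address this need. Margins can be built into the abstraction in advance \cite{LiuOzay}. Resilience metrics maximize a single disturbance radius under a finite-horizon specification \cite{Saoud,Resilient}, and resilient game strategies maximize the number of exceptional disturbances that can be survived \cite{Neider,Samuel}. Ait Si, Girard and Saoud instead assign a radius to each state and input. In \cite{Free} the radii preserve the relation between the plant and its abstraction. In \cite{Source} they need only preserve the iterates of the synthesis algorithm, which gives a larger margin $\gamma$. By \cite[Thms.~2 and~3]{Source}, $\gamma$ is the exact threshold for preserving the predecessor sets of these iterates.

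The specification can, however, survive a change of the iterates. For finite transition systems, Meira-G\'oes et al.\ \cite{Tolerance,Envelopes} study all maximal sets of extra transitions that a controller tolerates. They show that there is only one such set for invariance properties under invariant controllers, and that there can be several in general. Their algorithms for the latter case take exponential time. Related problems on environment assumptions and permissive controllers are NP-hard \cite{CHJ,Drager}. These works have no underlying geometry. In symbolic control, the extra transitions come from balls in a space of fixed dimension, and this turns out to determine what can be computed.

We compare margins by their mean, a figure also reported for the robot example of \cite{Source}, and ask: \textit{if some margin with mean $M^*$ can be certified, how large a mean can an efficient method guarantee?} For states in $[0,1]^n$, our contributions are the following.
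\begin{enumerate}
\item A polynomial-time algorithm that certifies a mean of at least $(M^*)^{n+1}/(11(n+1)J)$ for Streett specifications, provided that the reachable sets are translates of $J$ sets.
\item A matching lower bound, which is the main result. For every $n\ge1$ and $1\le\theta<n+1$, no polynomial-time method guarantees a mean of order $(M^*)^\theta$ unless $\mathrm{P}=\mathrm{NP}$. This holds for reachability with the fixed plant $x^+=2x-u$, $u\in\{0,1\}^n$, and the controller used in \cite{Source}. It holds for persistence and recurrence if the plant is reset on the target.
\item A reachability example in which the mean of $\gamma$ has no positive lower bound in terms of $M^*$. For safety, by contrast, $\gamma$ is the largest certifiable margin.
\end{enumerate}
To our knowledge, neither an approximation guarantee nor a hardness result was known for this problem. The lower bound starts from the inapproximability of independent set \cite{Hastad,Zuckerman}. It uses Karp's idea of turning edges into directed cycles \cite{Karp} and marker words of the kind common in symbolic dynamics \cite{LindMarcus}. The new step is to encode a graph in the target set of a fixed linear plant with only a polylogarithmic loss, which is what makes the two exponents meet.

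\begin{table}[t]
\centering
\caption{Mean margins obtainable in polynomial time, for fixed $n$ and $J$.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
\textbf{Specification} & \textbf{Guarantee} & \textbf{Smaller exponent NP-hard for}\\
\midrule
Safety & $M^*$, attained by $\gamma$ of \cite{Source} & --\\
Reachability & $\Omega((M^*)^{n+1})$, Thm.~\ref{thm:alg} & a fixed linear plant, Thm.~\ref{thm:reach}\\
Persistence, recurrence & $\Omega((M^*)^{n+1})$, Thm.~\ref{thm:alg} & the same plant with a reset, Thm.~\ref{thm:pers}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:results} collects the results. Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:general} gives the algorithm. Sections~\ref{sec:reach} and~\ref{sec:pers} contain the lower bounds, and Section~\ref{sec:comp} the comparison with $\gamma$. The proofs are in the appendix.

\section{Preliminaries}
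\label{sec:prelim}
\textbf{Notations:} We write $\|\cdot\|$ for the infinity norm, which is used for all distances. The closure, interior, volume and indicator function of a set $A$ are $\cl(A)$, $\Int(A)$, $\vol(A)$ and $\chi_A$. The length of a word $s$ is $|s|$, and $a^i$ is the letter $a$ repeated $i$ times. The largest size of an independent set in a graph $G$ is $\alpha(G)$. A walk in a directed graph may have length zero, whereas a closed walk has at least one edge.

\subsection{Control systems and symbolic abstractions}
We use the model of \cite{Source}. The plant is $x^+=f(x,u,d)$ with $d\in D$, and its state space is scaled so that $X\subseteq[0,1]^n$. The set $X_d$ of \emph{cells} consists of a finite measurable partition of $X$ together with $q_0=\R^n\setminus X$. The cell containing $x$ is $Q(x)$, and $U_d$ is a finite set of inputs. For each pair $p=(q,u)$ with $q\neq q_0$ we are given a nonempty compact set $F(p)\supseteq f(q,u,D)$, called its reachable set. Put
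\[
\delta(p,q')=\inf\{\|y-y'\| \mid y\in F(p),\ y'\in q'\}.
\]
The successors of $p$ in the symbolic model are the cells $q'$ with $\delta(p,q')=0$, that is, those whose closure meets $F(p)$. Every cell is a successor of $q_0$.

\subsection{Controllers and specifications}
A controller is a set-valued map $\Cd:X_d\rightrightarrows U_d$ whose domain $\dom(\Cd)=\{q\mid\Cd(q)\neq\emptyset\}$ does not contain $q_0$. Let $P=\{(q,u)\mid u\in\Cd(q)\}$.

A \emph{Streett specification} is a list of pairs $(R,R')$ of subsets of $X_d$. A set of cells is \emph{bad} if, for some pair in the list, it meets $R$ and does not meet $R'$. A run satisfies the specification if it stays in $\dom(\Cd)$ and the set of cells that it visits infinitely often is not bad. We use the following standard property (see, e.g., \cite{Zielonka}), which is immediate from the definition:
\begin{equation}
\label{eq:union}
\text{if a finite union of sets is bad, then one of these sets is bad.}
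\end{equation}
For a set $X_T\subseteq X_d\setminus\{q_0\}$, the four specifications of \cite{Source} are obtained as follows.
\begin{itemize}
\item Safety has the empty list, with $\dom(\Cd)\subseteq X_T$.
\item Reachability has the pair $(X_d,\emptyset)$. Runs end on arrival in $X_T$, so the pairs $(q,u)$ with $q\in X_T$ are removed from $P$.
\item Persistence has the pair $(X_d\setminus X_T,\emptyset)$.
\item Recurrence has the pair $(X_d,X_T)$.
\end{itemize}
By the \emph{fixed-point controller} we mean the controller synthesized in \cite{Source} for the specification at hand. It is correct for the symbolic model, and its domain is the set of all cells from which the specification can be enforced in that model.

\subsection{Margin maps}
A \emph{margin map} is a function $\rho:P\to\R_{\ge0}$. Let $H_\rho$ be the directed graph on $X_d$ with an edge $q\to q'$ whenever some $p=(q,u)\in P$ satisfies $\delta(p,q')=0$ or $\delta(p,q')<\rho(p)$. The edges of $H_0$ are called \emph{nominal}, and the other edges of $H_\rho$ are called \emph{extra}.

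\begin{definition}
A margin map $\rho$ is \emph{certified} if no edge of $H_\rho$ leaves $\dom(\Cd)$ and no closed walk of $H_\rho$ has a bad set of cells. It is \emph{tolerated} if the specification is satisfied by every maximal trajectory of
\[
x^+=f(x,u,d)+e,\qquad (Q(x),u)\in P,\quad d\in D,\quad e=0\ \text{ or }\ \|e\|<\rho(Q(x),u),
\]
that starts in a cell of $\dom(\Cd)$.
\end{definition}

As in \cite{Source}, the perturbation stays strictly below the margin. A certified map is tolerated, because the cells of a trajectory form a walk of $H_\rho$, and the cells that an infinite walk visits infinitely often are those of a closed walk. We always assume that $\Cd$ is correct, meaning that $\rho=0$ is certified.

The \emph{mean} of a margin map and its best certified value are
\begin{equation}
\label{eq:mean}
M(\rho)=\sum_{p\in P}w(p)\rho(p),\qquad w(q,u)=\frac{\vol(q)}{|\Cd(q)|},\qquad
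M^*=\sup\{M(\rho)\mid\rho\text{ is certified}\}.
\end{equation}
Thus $M(\rho)$ is the integral of the margin over the cells where the controller acts, averaged over the allowed inputs. Running times are measured in the size of the explicit symbolic model: all cells are listed, and all numerical data, including $\delta$ and $w$, are rational.

Our hardness results rest on the following theorem, stated for complements of the graphs in \cite{Zuckerman}.

\begin{theorem}[\cite{Zuckerman}]
\label{thm:zuck}
Let $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, in every graph $G$ with $k$ vertices, an independent set of size at least $\alpha(G)/k^{1-\epsilon}$.
\end{theorem}

\section{General results for margin maps}
\label{sec:general}
This section applies to any Streett specification. We first find the margin available to one pair when no other pair is perturbed. We then show that pairs with nearby reachable sets can be perturbed together.

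\subsection{Individual thresholds}
For a cell $q$, let $\mathcal{O}(q)$ consist of the cells outside $\dom(\Cd)$ and the cells from which $H_0$ has a walk to $q$ with a bad set of cells. The \emph{threshold} of $p=(q,u)\in P$ is
\[
\bar\rho(p)=\min\{\delta(p,q')\mid q'\in\mathcal{O}(q)\}.
\]

\begin{lemma}
\label{lem:threshold}
The thresholds can be computed in polynomial time and have the following properties.
\begin{enumerate}
\item[(a)] Every certified map satisfies $\rho\le\bar\rho$. In particular, $M^*\le M(\bar\rho)$.
\item[(b)] Let $A\subseteq P$ and $r>0$. Suppose that for all $p,p'\in A$ and $q'\in X_d$, the inequality $\delta(p,q')<r$ implies $\delta(p',q')<\bar\rho(p')$. Then $r\chi_A$ is certified.
\end{enumerate}
\end{lemma}

Taking $A=\{p\}$ shows that $\bar\rho(p)$ is the largest margin that can be certified at $p$ alone.

\begin{remark}
For safety no set is bad. Hence $\bar\rho$ itself is certified, and $\bar\rho(p)$ is the distance from $F(p)$ to the complement of the domain. By \cite[Prop.~3]{Source}, this is $\gamma(p)$. So the safety margin of \cite{Source} cannot be improved on the given symbolic model.
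\end{remark}

\subsection{A polynomial-time guarantee}

\begin{assumption}
\label{ass:shape}
There are compact sets $B_1,\dots,B_J$ containing the origin such that $F(p)=c_p+B_{j(p)}$ for every $p\in P$. The points $c_p$ and the indices $j(p)$ are given.
\end{assumption}

On a uniform grid, the exact reachable sets of a linear plant satisfy this assumption with $J=1$. For nonlinear plants, the growth-bound construction of \cite{Reissig} satisfies it with $J\le|U_d|$, since the size of each box depends only on the input.

\begin{algorithm}[ht]
\caption{Computation of a certified margin map}
\label{alg:margin}
Compute $\bar\rho$ and set $\rho:=0$\;
\ForEach{positive value $\lambda$ of $\bar\rho$}{
 $r:=\lambda/(n+1)$ and $\tau:=\lambda-r$\;
 Partition $P_\lambda=\{p\mid\bar\rho(p)\ge\lambda\}$ according to $j(p)$ and the integer vector $\lfloor c_p/\tau\rfloor$\;
 \ForEach{class $A$ of this partition}{
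  \lIf{$M(r\chi_A)>M(\rho)$}{$\rho:=r\chi_A$}
 }
}
\Return $\rho$\;
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Consider a Streett specification and a correct controller, and let Assumption~\ref{ass:shape} hold. Algorithm~\ref{alg:margin} runs in polynomial time and returns a certified map $\rho$ with
\begin{equation}
\label{eq:guarantee}
M(\rho)\ \ge\ \frac{M(\bar\rho)^{n+1}}{11(n+1)J}\ \ge\ \frac{(M^*)^{n+1}}{11(n+1)J}.
\end{equation}
The same holds if the weights in \eqref{eq:mean} are replaced by any nonnegative weights with sum at most one.
\end{theorem}

Any certified map, such as $\gamma$, can replace the initial value $\rho=0$, and the mean of the output is then at least as large as the mean of that map. Each candidate $r\chi_A$ perturbs only one cluster of pairs, which may look wasteful. The next section shows that no efficient method achieves a better exponent.

\section{Reachability controller}
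\label{sec:reach}
Consider the linear plant
\begin{equation}
\label{eq:plant}
x^+=2x-u,\qquad X=[0,1)^n,\qquad U_d=\{0,1\}^n .
\end{equation}
We regard $U_d$ as an alphabet, with the letters $\zero=(0,\dots,0)$ and $\one=(1,\dots,1)$. A word $s=s_1\cdots s_i$ defines the dyadic cube
\[
[s]=\sum_{j=1}^{i}2^{-j}s_j+[0,2^{-i})^n .
\]
The \emph{grid of depth $\ell$} has the cells $[s]$ with $|s|=\ell$ and the exact reachable sets $F(q,u)=2\,\cl(q)-u$. Assumption~\ref{ass:shape} holds with $J=1$. On a cube $[s_1s']$, every input other than $s_1$ sends the state out of $X$. The input $s_1$ maps $[s_1s']$ bijectively onto $[s']$. We denote the resulting map by $T$, so that $Tx=2x\bmod1$.

\subsection{Encoding a graph in the target set}
The idea is to give each vertex of a graph with $k$ vertices a region of volume about $1/k$. A region can receive a margin of about $k^{-1/n}$, and no more. A much smaller perturbation already allows the state to be diverted to the region of any neighbouring vertex. Two adjacent regions therefore cannot both have a sizeable margin, and the best mean is about $\alpha(G)\,k^{-1-1/n}$.

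Fix $n$, and let $G=(V,E)$ be a simple graph with $k\ge2$ vertices. Let $m$ be the least integer with $2^{nm}\ge2k$, and set
\[
t=(n+1)m,\qquad g=\lceil\log_2t\rceil+2,\qquad b=2t+2g+m+4,\qquad \kappa=2^{-(4n+2)g-8n-5}.
\]
With constants depending only on $n$, we have
\begin{equation}
\label{eq:scales}
2^{-t}=\Theta(k^{-1-1/n}),\qquad b=O(\log k),\qquad 1/\kappa=O\big((\log k)^{4n+2}\big).
\end{equation}

A word is \emph{plain} if it contains neither $\zero^g$ nor $\one^g$. Among the words of any given length at most $t$, the fraction that are not plain is at most $2t\,2^{-g}\le1/2$. We can thus assign distinct plain words $a_v$ of length $m$ to the vertices $v\in V$. Also, the set $\mathcal{Z}$ of plain words of length $t$ has at least $2^{nt}/2$ elements. For $v\in V$, $\sigma\in\{\zero,\one\}$ and $z\in\mathcal{Z}$, define the \emph{block}
\[
\beta(v,\sigma,z)=\zero^{t+2g}\,\one\,a_v\,\sigma\,\zero\,\one\,z ,
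\]
which has length $b$. A \emph{route} is a word of one of the following forms, where $z,z'\in\mathcal{Z}$:
\begin{align}
&\beta(v,\zero,z)\,\beta(v',\zero,z'), &&\text{for an ordered pair $(v,v')$ of adjacent vertices},\label{eq:edge}\\
&\beta(v,\one,z)\,\beta(v,\zero,z'), &&\text{for }v\in V.\label{eq:return}
\end{align}
Let $\mathcal{S}$ be the set of suffixes of routes that have length at least $b-t$. Those of length exactly $b-t$ are called \emph{final}. Every $s\in\mathcal{S}$ ends with a unique final word $\zero^{2g}\one a_v\zero\zero\one z$, and we call $v$ the \emph{label} of $s$. Deleting the first letter of a non-final word gives a word of $\mathcal{S}$ with the same label. Define
\[
K^+(s)=[s\,\zero\,\one^{2g}],\qquad K(s)=[s\,\zero\,\one^{2g}\,\zero\,\one],\qquad
Y=\bigcup_{s\in\mathcal{S}\text{ non-final}}K(s).
\]
On any grid of depth $\ell\ge2b+2g+3$, all these sets are unions of cells. The target $X_T$ consists of the cells of $X\setminus Y$.

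\begin{lemma}
\label{lem:code}
The construction has the following properties.
\begin{enumerate}
\item[(a)] The cubes $K^+(s)$, $s\in\mathcal{S}$, are pairwise disjoint, and $\cl(K(s))\subseteq\Int(K^+(s))$.
\item[(b)] If a non-final word of $\mathcal{S}$ begins with $y_v=\zero^{2g}\one a_v\zero$, then its label is adjacent to $v$.
\item[(c)] The domain of the fixed-point reachability controller contains every cell of $X$. On a cell of $K(s)$ with $s=s_1s'$ non-final, it allows only the input $s_1$, and every successor is a target cell or lies in $K(s')$.
\end{enumerate}
\end{lemma}

By (c), a margin map is a function on $Y$, and $M(\rho)=\int_Y\rho$. Define the region of a vertex, and the set of vertices selected by a margin map, by
\[
Y_v=\bigcup_{i=1}^{t}\ \bigcup_{z\in\mathcal{Z}}K(\zero^{2g+i}\one a_v\zero\zero\one z),\qquad
I(\rho)=\{v\in V\mid\rho(x)\ge2^{-t}\text{ for some }x\in Y_v\}.
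\]

\begin{proposition}
\label{prop:graph}
For the target above, on every grid of depth $\ell\ge2b+2g+3$, the following hold.
\begin{enumerate}
\item[(a)] $M^*\ge\kappa\,\alpha(G)\,2^{-t}$ and $M(\bar\rho)\ge\kappa\,k\,2^{-t}$.
\item[(b)] If $\rho$ is tolerated, then $I(\rho)$ is independent in $G$ and $M(\rho)\le(|I(\rho)|+2)\,2^{-t}$.
\end{enumerate}
\end{proposition}

\subsection{Optimality of the exponent}
By Proposition~\ref{prop:graph}, the best certified mean and the best tolerated mean both equal $\alpha(G)\,k^{-1-1/n}$ up to polylogarithmic factors. This leads to the main result.

\begin{theorem}
\label{thm:reach}
Fix $n\ge1$, $1\le\theta<n+1$ and $c>0$. Consider the instances given by the plant \eqref{eq:plant}, a dyadic grid, a target set of cells and the fixed-point reachability controller.
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, on every instance, a tolerated map $\rho$ with $M(\rho)\ge c\,(M^*)^\theta$.
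\item[(b)] Without any complexity assumption, there is an instance on which every tolerated map satisfies $M(\rho)<c\,M(\bar\rho)^\theta$.
\end{enumerate}
\end{theorem}

Thus the exponent is optimal in both bounds of \eqref{eq:guarantee}. The case $\theta=1$ of (a) excludes every constant-factor approximation, already for a scalar plant with two inputs.

\begin{remark}
The obstruction is not caused by the abstraction. In (a), the algorithm only has to be sound for the concrete system, while it competes against certified maps. Proposition~\ref{prop:graph} holds on arbitrarily fine grids, and the proof of its part (b) applies to any measurable function $\rho$ on $Y$. Nor is the obstruction caused by a poor choice of inputs, since only one input keeps the state in $X$. Finally, Theorem~\ref{thm:reach} remains true if the weights in \eqref{eq:mean} are normalized to have sum one. Indeed, this multiplies all means by a factor of at least one, and $\theta\ge1$.
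\end{remark}

\section{Persistence and recurrence controllers}
\label{sec:pers}
These specifications also constrain the run after it has reached the target, so we give the state a place to rest. For a dyadic grid, let $x_\circ$ be the centre of the cell containing the origin. For a target $X_T$, consider the plant
\begin{equation}
\label{eq:reset}
x^+=\begin{cases}2x-u,&Q(x)\notin X_T,\\ x_\circ,&Q(x)\in X_T,\end{cases}
\qquad X=[0,1)^n,\qquad U_d=\{0,1\}^n .
\end{equation}
Its exact reachable sets satisfy Assumption~\ref{ass:shape} with $J=2$. Unlike \eqref{eq:plant}, this plant depends on the instance.

\begin{theorem}
\label{thm:pers}
Both parts of Theorem~\ref{thm:reach} hold for the plant \eqref{eq:reset} under the persistence specification, and under the recurrence specification, each with its fixed-point controller.
\end{theorem}

\section{Comparison with the fixed-point margin}
\label{sec:comp}
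We recall the margin of \cite{Source} for reachability. The synthesis algorithm produces increasing sets of cells $X_1\subseteq X_2\subseteq\cdots$, where $X_1=X_T$, and $X_{i+1}$ consists of $X_T$ and the cells having an input with all successors in $X_i$. For $p\in P$, the margin $\gamma(p)$ is the distance from $F(p)$ to the cells outside the first $X_i$ that contains all successors of $p$.

\begin{proposition}
\label{prop:gamma}
Consider the plant \eqref{eq:plant} with $n=1$, on the grid of width $h=4^{-i}$ for an integer $i\ge4$. There is a target for which the fixed-point reachability controller has the certified constant margin $1/16$, and
\[
M^*\ge2^{-9},\qquad M(\gamma)\le\sqrt h/4 .
\]
\end{proposition}

The margin $\gamma$ forbids every perturbation that delays arrival. In this example, a sparse set of cells causes a harmless delay of one step, and that is enough to make $\gamma$ small. Hence $\gamma$ satisfies no bound of the form \eqref{eq:guarantee}, whatever the exponent. On the same instances, the mean returned by Algorithm~\ref{alg:margin} is bounded below independently of $h$.

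\section{Conclusion}
For fixed dimension and a fixed number of shapes of reachable sets, a mean margin of order $(M^*)^{n+1}$ can be certified in polynomial time. For reachability, persistence and recurrence, no smaller exponent is achievable unless $\mathrm{P}=\mathrm{NP}$. These are worst-case results, and the hard instances use an expanding plant and a target with a fine structure. It remains open whether contracting closed loops or convex targets admit better guarantees.

\appendix

\subsection{Proof of Lemma~\ref{lem:threshold}}
\begin{proof}
There is a walk from $q'$ to $q$ with a bad set of cells if and only if, for some pair $(R,R')$, the graph $H_0$ with $R'$ deleted has a walk from $q'$ to $q$ through a cell of $R$. One transitive closure for each pair therefore gives all the sets $\mathcal{O}(q)$, and hence $\bar\rho$.

(a) Suppose that $\rho(p)>\bar\rho(p)$ for some $p=(q,u)$. Then $H_\rho$ has an edge from $q$ to a cell of $\mathcal{O}(q)$. This edge either leaves the domain or completes a closed walk with a bad set of cells. So $\rho$ is not certified.

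(b) Let $\rho=r\chi_A$. If $q'$ is the head of an extra edge, then $\delta(p,q')<r$ for some $p\in A$. By hypothesis, $\delta(p',q')<\bar\rho(p')$ for every $p'\in A$. The tail of each extra edge is the cell of a pair in $A$. Consequently,
\begin{equation}
\label{eq:headtail}
q'\notin\mathcal{O}(q)\quad\text{whenever $q'$ is the head of an extra edge and $q$ is the tail of any extra edge.}
\end{equation}
In particular, no extra edge leaves the domain. No nominal edge does so either, since $\Cd$ is correct.

Consider a closed walk of $H_\rho$. If it has no extra edge, its set of cells is not bad, again because $\Cd$ is correct. Otherwise, deleting its extra edges cuts it into walks of $H_0$, each leading from the head of an extra edge to the tail of the next one. By \eqref{eq:headtail}, none of these walks has a bad set of cells. By \eqref{eq:union}, neither does the closed walk.
\end{proof}

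\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
The algorithm examines at most $|P|^2$ candidates, so it runs in polynomial time. Let $p,p'$ belong to the same class $A$. Then $F(p')$ is a translate of $F(p)$ by a vector of norm less than $\tau$. Hence $\delta(p,q')<r$ implies
\[
\delta(p',q')<r+\tau=\lambda\le\bar\rho(p').
\]
By Lemma~\ref{lem:threshold}(b), every candidate is certified.

We next count the classes. If $p\in P_\lambda$, then $\delta(p,q_0)\ge\lambda$, because $q_0$ is outside the domain. Since $c_p\in F(p)$ and $X\subseteq[0,1]^n$, all coordinates of $c_p$ lie in $[\lambda,1-\lambda]\subseteq[\tau,1]$. Each coordinate of $\lfloor c_p/\tau\rfloor$ thus belongs to $\{1,\dots,\lfloor1/\tau\rfloor\}$, and there are at most $J\tau^{-n}$ classes. Put $\phi(\lambda)=\sum_{p\in P_\lambda}w(p)$. The heaviest class shows that the output satisfies
\begin{equation}
\label{eq:level}
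M(\rho)\ \ge\ \frac{r\,\tau^n}{J}\,\phi(\lambda)=\frac{\lambda^{n+1}\phi(\lambda)}{(n+1)(1+1/n)^nJ}
\end{equation}
for every positive value $\lambda$ of $\bar\rho$.

We may assume $M(\bar\rho)>0$. Define $P_\lambda$ and $\phi(\lambda)$ in the same way for all $\lambda>0$, and let $a>0$ be given by $a^{n+1}=\sup_{\lambda>0}\lambda^{n+1}\phi(\lambda)$. The function $\phi$ is a left-continuous step function that vanishes beyond the largest value of $\bar\rho$, so the supremum is attained at a value of $\bar\rho$. Since $\phi\le1$,
\[
M(\bar\rho)=\int_0^\infty\phi(\lambda)\,d\lambda\ \le\ a+\int_a^\infty(a/\lambda)^{n+1}\,d\lambda=(1+1/n)\,a .
\]
Together with \eqref{eq:level}, this gives
\[
M(\rho)\ge\frac{M(\bar\rho)^{n+1}}{(n+1)(1+1/n)^{2n+1}J}.
\]
Now $(1+1/n)^n<2.75$ and $(1+1/n)^{n+1}\le4$, which proves the first inequality in \eqref{eq:guarantee}. The second follows from Lemma~\ref{lem:threshold}(a).
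\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
Since $\cl([\zero\one])=[1/4,1/2]^n$, for every word $y$ we have
\begin{equation}
\label{eq:collar}
\cl([y\zero\one])\ \text{ is at distance }\ 2^{-|y|-2}\ \text{ from }\ \R^n\setminus[y].
\end{equation}
Note also that $g\ge3$, so $g+1<2g$.

(a) The inclusion follows from \eqref{eq:collar}. In a route, every run of the letter $\one$ lies in a subword $\one a_v\sigma$ or $\one z$. As $a_v$ and $z$ are plain, such a run has length at most $g+1$. Hence $\one^{2g}$ occurs in $s\zero\one^{2g}$ only at the end. It follows that none of the words $s\zero\one^{2g}$, $s\in\mathcal{S}$, is a proper prefix of another, so their cubes are disjoint.

(b) Let $s$ be the word, and fix a route of which it is a suffix. A maximal run of $\zero$ in this route either contains the initial run of a block, or lies in a subword $a_{v'}\sigma\zero$ or $z$ and has length at most $g+1$. The prefix $\zero^{2g}\one$ of $s$ therefore ends at the first $\one$ of one of the two blocks. If it were the second block, $s$ would be final. So it is the first block, and the next $m+1$ letters $a_v\zero$ show that this block is $\beta(v,\zero,z)$ for some $z$. The route is then of the form \eqref{eq:edge}, and the label of $s$ is adjacent to $v$.

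(c) Let $q\subseteq K(s)$ be a cell, with $s=s_1s'$ non-final. Then $F(q,s_1)\subseteq\cl(K(s'))\subseteq\Int(K^+(s'))$. Since $K^+(s')$ is a union of cells, it contains every successor of $(q,s_1)$. By (a), its cells outside $K(s')$ are target cells. If $s'$ is final, the cells of $K(s')$ are target cells as well. By induction on $|s|$, the target can be reached from every cell of $Y$ in the symbolic model. Any input other than $s_1$ has the successor $q_0$. This cell is losing, because it is outside the target and is its own successor under every input. A correct controller therefore allows only $s_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graph}}
\begin{proof}
(a) Let $r=2^{-(m+2g+4)}$ and
\[
Y_v^1=\bigcup_{z\in\mathcal{Z}}K(\zero\,y_v\,\zero\one z)\subseteq Y_v .
\]
For an independent set $I$, let $\rho_I$ equal $r$ on $\bigcup_{v\in I}Y_v^1$ and zero elsewhere. We show that $\rho_I$ is certified. Give each cell of $K(s)$ the label of $s$, which is well defined by Lemma~\ref{lem:code}(a).

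The reachable set of a cell of $Y_v^1$ lies in $\cl([y_v\zero\one])$, and $|y_v|=m+2g+2$. By \eqref{eq:collar}, every extra edge from this cell ends at a cell contained in $[y_v]$. In particular, it stays in the domain. If its head is not a target cell, the head lies in $K(s)$ for a non-final word $s$. As $|s|>|y_v|$, this word begins with $y_v$. By Lemma~\ref{lem:code}(b), its label is adjacent to $v$, and so is not in $I$.

Thus, among the cells of $Y$, every extra edge goes from a label in $I$ to a label outside $I$. By Lemma~\ref{lem:code}(c), every nominal edge between cells of $Y$ preserves the label and shortens the word. A closed walk can therefore neither contain an extra edge nor consist of nominal edges only. Since target cells have no outgoing edges, $H_{\rho_I}$ has no closed walk, and $\rho_I$ is certified.

The sets $Y_v^1$ are pairwise disjoint. Each consists of $|\mathcal{Z}|\ge2^{nt}/2$ disjoint cubes given by words of length $t+m+4g+8$. Hence
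\[
r\,\vol(Y_v^1)\ \ge\ 2^{-(m+2g+4)}\cdot\tfrac12\,2^{-n(m+4g+8)}=\kappa\,2^{-t}.
\]
A maximum independent set gives the bound on $M^*$. Taking $I=\{v\}$ and using Lemma~\ref{lem:threshold}(a) shows that $\bar\rho\ge r$ on every $Y_v^1$, which gives the bound on $M(\bar\rho)$.

(b) \textbf{Diverting a trajectory.} Let $x\in Y_v$ and $x'\in Y_{v'}$, where $v'$ is equal or adjacent to $v$. We claim that there is a point $\xi$ whose orbit under $T$ stays in $Y$ until it reaches $x'$, and which satisfies
\begin{equation}
\label{eq:jump}
\|\xi-Tx\|<2^{-m}\ \text{ if }v'=v,\qquad\qquad \|\xi-Tx\|<2^{-t}\ \text{ if }\{v,v'\}\in E.
\end{equation}
Write $x\in K(\zero^{2g+i}\one a_v\zero\zero\one z)$ with $1\le i\le t$. Write also $x'\in K(s')$, where $s'$ is a non-final suffix of a block $\beta(v',\zero,z')$. Let $\sigma=\one$ if $v'=v$ and $\sigma=\zero$ otherwise, and put
\[
s=\zero^{2g+i-1}\,\one\,a_v\,\sigma\,\zero\,\one\,z\ \beta(v',\zero,z').
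\]
This word is a suffix of a route \eqref{eq:return} or \eqref{eq:edge}, respectively, and it has $s'$ as a suffix. So $T^{|s|-|s'|}$ maps $K(s)$ onto $K(s')$, passing through cubes of non-final words only. Let $\xi\in K(s)$ be the preimage of $x'$. Both $\xi$ and $Tx$ lie in $[\zero^{2g+i-1}\one a_v]$, whose side is less than $2^{-m}$. If $\sigma=\zero$, both lie in $[\zero^{2g+i-1}\one a_v\zero\zero\one z]$, whose side is less than $2^{-t}$. This proves the claim.

\textbf{Constraints on a tolerated map.} Let $\rho$ be tolerated. If $\rho(x)\ge2^{-m}$ for some $x\in Y_v$, apply the claim with $x'=x$. Using the perturbation $e=\xi-Tx$ at the first step and $e=0$ afterwards, the state returns to $x$ without leaving $Y$. Repeating this gives a trajectory that never visits the target, a contradiction. Hence $\rho<2^{-m}$ on every $Y_v$.

Next, suppose that $v,v'\in I(\rho)$ are adjacent. Choose $x\in Y_v$ and $x'\in Y_{v'}$ at which $\rho\ge2^{-t}$. By \eqref{eq:jump}, admissible perturbations lead from $x$ to $x'$ and from $x'$ to $x$ inside $Y$, which is again a contradiction. So $I(\rho)$ is independent.

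Finally, $\rho\le1$ everywhere, since a perturbation of norm one takes the state out of $X$.

\textbf{Bounding the mean.} We have $Y_v\subseteq\bigcup_{i\ge1}[\zero^{2g+i}\one a_v]$, so $\vol(Y_v)\le2^{-nm}$. The set $Y'=Y\setminus\bigcup_vY_v$ is the union of the cubes $K(s)$ with $b<|s|\le2b$. Such a word ends with a whole block. The expansion of any point of $Y'$ therefore contains $\zero^{t+2g}$ starting at one of the positions $2,\dots,b+1$. Since $m\le t\le2^g/4$ and $g\ge3$, we have $b\le2^{2g}$, and thus
\[
\vol(Y')\le b\,2^{-n(t+2g)}\le2^{-t}.
\]
Outside $Y'$ and the regions $Y_v$ with $v\in I(\rho)$, the margin is at most $2^{-t}$. Altogether,
\begin{equation}
\label{eq:sum}
M(\rho)\ \le\ |I(\rho)|\,2^{-nm}2^{-m}+\vol(Y')+2^{-t}\ \le\ (|I(\rho)|+2)\,2^{-t},
\end{equation}
as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reach}}
\begin{proof}
Let $\zeta=(n+1-\theta)/n$, so that $0<\zeta\le1$. By \eqref{eq:scales},
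\begin{equation}
\label{eq:gain}
2^{t}\,(\kappa\,k\,2^{-t})^\theta=k^{\theta-(\theta-1)(1+1/n)+o(1)}=k^{\zeta+o(1)}\qquad(k\to\infty).
\end{equation}

(a) Suppose that such an algorithm exists, and put $\epsilon=\zeta/(\theta+2)$. Given a graph $G$, build the instance above with $\ell=2b+2g+3=O(\log k)$. It has $2^{n\ell}=k^{O(1)}$ cells in $X$ and at most $k^22^{2nt}=k^{O(1)}$ routes, so it can be written down in polynomial time. Run the algorithm and compute $I(\rho)$ from its output. By Proposition~\ref{prop:graph}, this set is independent and
\[
|I(\rho)|+2\ \ge\ 2^tM(\rho)\ \ge\ c\,2^t\big(\kappa\,\alpha(G)\,2^{-t}\big)^\theta .
\]
If $\alpha(G)\ge k^{1-\epsilon}$, then by \eqref{eq:gain} the right-hand side is at least $k^{\zeta-\epsilon\theta+o(1)}=k^{2\epsilon+o(1)}$. For all $k$ above a constant, we then have $|I(\rho)|\ge k^\epsilon\ge\alpha(G)/k^{1-\epsilon}$. If $\alpha(G)<k^{1-\epsilon}$, a single vertex is an independent set of size at least $\alpha(G)/k^{1-\epsilon}$.

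Return the larger of $I(\rho)$ and a single vertex, and solve graphs of constant size exactly. This is a polynomial-time $k^{1-\epsilon}$-approximation for independent set. By Theorem~\ref{thm:zuck}, $\mathrm{P}=\mathrm{NP}$.

(b) Let $G$ be the complete graph. By Proposition~\ref{prop:graph}, every tolerated map satisfies $2^tM(\rho)\le3$. By the same proposition and \eqref{eq:gain}, $2^tM(\bar\rho)^\theta\ge k^{\zeta+o(1)}$, which exceeds $3/c$ for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pers}}
\begin{proof}
We use the same grid and target, and check that Proposition~\ref{prop:graph} still holds. By Lemma~\ref{lem:code}(a), $Y\subseteq\Int(X)$, so the cell $q_\circ$ containing the origin is a target cell. Under \eqref{eq:reset}, it is the only successor of every target cell. The dynamics on $Y$ are unchanged. With the inputs of Lemma~\ref{lem:code}(c), every symbolic run therefore reaches $q_\circ$ and stays there. So every cell of $X$ is winning for both specifications, while $q_0$ is losing. The fixed-point controllers are thus defined on all cells of $X$, and on $Y$ they allow the same single input as before.

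For part (a) of the proposition, extend $\rho_I$ by zero on the target. The graph $H_{\rho_I}$ gains only the edges from target cells to $q_\circ$. Its only closed walks stay at $q_\circ$, and the set $\{q_\circ\}$ is not bad for either specification. So $\rho_I$ is certified, and both lower bounds follow as before.

For part (b), a trajectory that stays in $Y$ or leaves $X$ violates both specifications. All the constraints on a tolerated map on $Y$ therefore remain valid. On target cells, a tolerated map is at most $2^{-\ell}\le2^{-t}$, since a perturbation of norm $2^{-\ell}$ can move $x_\circ$ out of $X$. The total weight is one, so these cells are covered by the term $2^{-t}$ in \eqref{eq:sum}.

The proof of Theorem~\ref{thm:reach} now applies unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gamma}}
\begin{proof}
Let $A=[1/8,5/32)$. Let $A'$ be the union of the cells $[j\sqrt h,\,j\sqrt h+h)$ over the integers $j$ with $1/4\le j\sqrt h\le5/16$. The number of these cells is $1/(16\sqrt h)+1\le1/(8\sqrt h)$. The target consists of all other cells of $X$.

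On $A\cup A'$, the input $1$ leads out of $X$. Under the input $0$, the reachable sets of the cells of $A$ lie in $[1/4,5/16]$, at distance more than $1/16$ from $A\cup q_0$. Those of the cells of $A'$ lie in $[1/2,5/8+2h]$, at distance more than $1/16$ from $A\cup A'\cup q_0$. With the constant margin $1/16$, edges therefore lead from $A$ only to $A'$ or the target, and from $A'$ only to the target. So all cells of $X$ are winning, this margin is certified, and $M^*\ge\vol(A)/16=2^{-9}$.

Consider a cell of $A$ with no successor in $A'$. All its successors are in $X_1=X_T$. Its margin $\gamma$ is thus at most the distance from its reachable set to $A'$, which is at most $\sqrt h$.

The reachable sets of the cells of $A$ are intervals of length $2h$ with disjoint interiors. Each cell of $A'$ is therefore a successor of at most two cells of $A$. These cells and the cells of $A'$ have total length at most $3h/(8\sqrt h)=3\sqrt h/8$. On them $\gamma\le1/2$, because no $X_i$ contains $q_0$. Hence
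\[
M(\gamma)\le\frac{\sqrt h}{32}+\frac{3\sqrt h}{16}\le\frac{\sqrt h}{4}. \qedhere
\]
\end{proof}

\end{document}
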